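# The Worst-Case Rate of Function Identification for Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that recovers the true function at every input is robust to every covariate shift. Xu, Bastani and Bastani proved that least squares does this for quadratic neural networks, provided no nonzero quadratic form vanishes on the training distribution. We determine what remains true without that assumption. Whenever the training distribution determines the true function, the uniform error from $n$ samples is $O_P(n^{-1/(2\kappa)})$ for a finite $\kappa$. For $k\ge2$ neurons in dimension $d\ge3$, we prove that the worst-case exponent is
$$\kappa=2^{\Theta(d+k(d-k)_+)}.$$
At intermediate widths this is $2^{\Theta(d^2)}$, whereas the known examples from semidefinite programming and rigidity theory give $2^{\Theta(d)}$. Our examples use inputs with at most four nonzero entries, all equal to $\pm1$. Away from the extreme widths, the slow rate holds for every least squares solution, and for every estimator that must succeed on two identifiable networks. The main idea is to perform $\Omega(k(d-k))$ consecutive squarings inside one matrix product.

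## 1 Introduction

A predictor can be accurate on its training distribution and useless on inputs that this distribution never produces. Xu, Bastani and Bastani [1] proposed *function identification* to rule this out: the learned function should converge to the true one at every input, even if the parameters cannot be recovered. They established it for quadratic neural networks (QNNs),
$$f_\theta(x)=\sum_{j=1}^k\langle\theta_j,x\rangle^2,\qquad \theta\in\mathbb R^{d\times k},$$
when the training distribution $p$ satisfies, for some $\alpha>0$,
$$\mathbb E_p[(x^\top\Delta x)^2]\ge\alpha\|\Delta\|_F^2\quad\text{for all symmetric }\Delta.\tag{1}$$
This condition fails for ordinary kinds of data, such as $\pm1$ features, or two features that are never active together. We ask how far it can be relaxed.

For linear regression, the corresponding assumption cannot be relaxed at all. If the covariance is singular, no parameter is identifiable, and otherwise the rate is $n^{-1/2}$. QNNs are different, because positivity and limited width can supply what the data omit. For example, training on the coordinate vectors violates (1), yet it determines the network $x_1^2$. The price is a slower rate, since $(x_1+tx_2)^2$ has error $t^2$ on the training inputs and error of order $t$ elsewhere.

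We show that (1) can be replaced by the bare requirement that $p$ determine the true function, and we find the worst-case price at every width. The exponent $2$ in this example grows to $2^{\Theta(d+k(d-k)_+)}$. At width $k=\lfloor d/2\rfloor$, uniform accuracy $\epsilon$ can therefore require $(1/\epsilon)^{2^{\Theta(d^2)}}$ samples as $\epsilon\to0$. We also characterize the distributions that identify all networks of a given width. For these the rate is $n^{-1/2}$, but already for two neurons the sample complexity can be doubly exponential in $d$.

**Related work.** Stable recovery of positive semidefinite (PSD) matrices from incomplete measurements is usually derived from quantitative null space conditions [11]. When only uniqueness is assumed, the case $k\ge d$ is convex. There, Sturm [2] bounded the exponent by $2^{d-1}$ and showed that exponential growth occurs for general linear constraints. Related examples exist for linkages [4] and PSD matrix completion [3]. All of these have exponent $2^{O(d)}$. For $k<d$, effective Łojasiewicz inequalities [5, 6] give the upper bound $2^{O(kd)}$.

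We close the gap from both sides. The general upper bound has the right order in the exponent for $2\le k\le d/2$. For $d/2<k<d$, the correct answer is $2^{\Theta(d(d-k))}$. Appendix A credits the techniques we use.

## 2 Problem Formulation

Write $f_\theta(x)=x^\top\phi x$ with $\phi=\theta\theta^\top$. Networks of width $k$ correspond to the set $W_k$ of PSD $d\times d$ matrices of rank at most $k$. We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim p$ and $y_i=f_{\theta^*}(x_i)+\xi_i$. The distribution $p$ has bounded support. The noise is i.i.d., independent of the inputs, and has mean zero and finite positive variance. Least squares returns any
$$\hat\phi\in\operatorname*{arg\,min}_{\phi\in W_k}\ \frac1n\sum_{i=1}^n(x_i^\top\phi x_i-y_i)^2 .$$

The uniform error of $f_\theta$ on the unit ball is the operator norm $\|\phi-\phi^*\|$. Its square is the largest test loss over all distributions on that ball. Error on the training distribution is measured by
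$$\|\Delta\|_p=\big(\mathbb E_p[(x^\top\Delta x)^2]\big)^{1/2}.$$
Let $N$ be the space of symmetric $\Delta$ with $\|\Delta\|_p=0$. Then $\|\Delta\|_p$ is comparable to $\operatorname{dist}(\Delta,N)$, and (1) says that $N=\{0\}$.

**Definition 1.** The pair $(p,\theta^*)$ is *identifiable* if $\phi^*$ is the only element of $W_k$ in $\phi^*+N$. It *has exponent* $\kappa$ if
$$\|\phi-\phi^*\|\le C\|\phi-\phi^*\|_p^{1/\kappa}$$
for all $\phi\in W_k$ with $\|\phi-\phi^*\|_p$ sufficiently small. Let $\kappa_{d,k}$ be the infimum of those $\kappa$ for which every identifiable pair has exponent $\kappa$.

Identifiability is the least one can assume, since otherwise two different functions generate the same data. Throughout, $c_0,c_1,c_2$ are absolute constants. Other constants may depend on the instance and the noise law, but not on $n$.

**Lemma 2.** Let $(p,\theta^*)$ be identifiable.

(a) The PSD matrices with $\|\phi-\phi^*\|_p\le1$ form a compact set. Within $W_k$, if $\|\phi-\phi^*\|_p\to0$ then $\phi\to\phi^*$.

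(b) If the pair has exponent $\kappa$, then $\|\hat\phi-\phi^*\|=O_P(n^{-1/(2\kappa)})$.

The proof is in Appendix B. Part (a) makes the norm constraint of [1] unnecessary. The bounds of Lemma 2(b) and Theorem 4 are unchanged if least squares is restricted to a ball with $\theta^*$ in its interior.

## 3 Function Identification from Degenerate Inputs

### 3.1 Main Results

**Theorem 3.** There are $c_1,c_2>0$ such that, for all $d\ge3$ and $k\ge2$,
$$c_1\big(d+k(d-k)_+\big)\le\log_2\kappa_{d,k}\le c_2\big(d+k(d-k)_+\big).$$
Moreover, $\kappa_{d,1}=2$, and $2^{d-2}\le\kappa_{d,k}\le2^{d-1}$ for $k\ge d$.

The decrease at large widths does not mean that extra neurons help a fixed pair, since $W_k$ grows with $k$. It means that the slowest pairs cease to be identifiable.

The next theorem turns the lower bound into statistical statements.

**Theorem 4.** Let $\min(k,d-k)\ge14$. There is a set $S\subset\{0,\pm1\}^d$ of vectors with at most four nonzero entries, a network $\theta^*$ that is identifiable under $p=\mathrm{Uniform}(S)$, and an integer
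$$E\ge2^{\lfloor k/14\rfloor\lfloor(d-k)/14\rfloor},$$
such that the following hold for some $c>0$ and all large $n$.

(a) The pair has no exponent smaller than $E$.

(b) With probability at least $c$, every least squares solution has uniform error at least $cn^{-1/(2E)}$.

(c) Suppose the noise has finite Fisher information. Then there is a second identifiable network $\theta_n$ of width $k$ such that every estimator, under $\theta^*$ or under $\theta_n$, has uniform error at least $cn^{-1/(2E)}$ with probability at least $c$.

Part (c) covers Gaussian noise. It also covers bounded noise as in [1], such as the density $\cos^2(\pi\xi/2)$ on $[-1,1]$.

### 3.2 Upper Bounds

We need three lemmas. The first is Sturm's error bound.

**Lemma 5 ([2]).** Let $L$ be an affine space of symmetric $d\times d$ matrices whose set $K$ of PSD elements is nonempty. On any bounded set of PSD matrices $\phi$,
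$$\operatorname{dist}(\phi,K)\le C\operatorname{dist}(\phi,L)^{2^{1-d}}.$$

The second limits how quickly the value of a polynomial minimization problem can vanish.

**Lemma 6.** Let $g(u)$ and $P(u,\rho)\ge0$ be polynomials of degree at most $8$, where $u\in\mathbb R^q$. Call $v$ a *confined minimum at $\rho$* if, for some bounded open set $\mathcal U$, the minimum of $g$ over $\{u\in\overline{\mathcal U}:P(u,\rho)=0\}$ equals $v$ and is attained only in $\mathcal U$. For all small $\rho>0$, every nonzero confined minimum satisfies $|v|\ge c\rho^{2^{c_0q}}$.

The third handles wide networks. Its proof describes them by $O(d(d-k))$ variables instead of $dk$.

**Lemma 7.** Let $(p,\theta^*)$ be identifiable and $j=d-k\ge1$. Let $K$ be the set of PSD elements of $\phi^*+N$, and let $\sigma(\psi)$ be the sum of the $j$ smallest eigenvalues of $\psi$. For $\psi\in K$ near $\phi^*$,
$$\sigma(\psi)\ge c\|\psi-\phi^*\|_F^{\,2^{3c_0jd}}.$$

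Appendix C proves Lemmas 6 and 7.

**Proposition 8.** Every identifiable pair has exponent $2^{c_0kd}$, and also exponent $2^{d-1+3c_0d(d-k)_+}$.

*Proof.* Apply Lemma 6 with $u=\theta$ and
$$g=\|\theta\theta^\top-\phi^*\|_p^2,\qquad P=\big(\|\theta\theta^\top-\phi^*\|_F^2-\rho^2\big)^2 .$$
The set $\{P=0\}$ is compact. When it is nonempty, the minimum of $g$ on it is confined, and is positive by identifiability. With Lemma 2(a), this gives the first exponent.

For the second, let $\phi\in W_k$ have $\|\phi-\phi^*\|_p$ small. Lemma 5 with $L=\phi^*+N$ gives $\psi\in K$ with
$$\delta:=\|\phi-\psi\|\le C\|\phi-\phi^*\|_p^{2^{1-d}}.$$
If $k\ge d$, then $K=\{\phi^*\}$ and we are done. Otherwise $\sigma(\phi)=0$, so $\sigma(\psi)\le j\delta$ by Weyl's inequality. By Lemma 2(a), $\psi$ is near $\phi^*$. Lemma 7 then yields $\|\phi-\phi^*\|\le\delta+C\delta^{2^{-3c_0jd}}$. ∎

## 4 Slowly Identified QNNs

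### 4.1 Repeated Squaring

The equations $u_{\ell+1}=u_\ell^2$ turn an error $t$ into an error $t^{2^\ell}$ after $\ell$ steps. We need a version that tolerates extra terms, as long as each of them contains a later variable.

**Lemma 9.** Let $Q_1,\dots,Q_{M-1}$ be analytic on an open set $\Omega\subset\mathbb R^M$ containing $0$, with $\nabla Q_\ell(0)=0$. Suppose there are constants $\beta_\ell>0$ such that
$$Q_\ell(u)=\beta_\ell u_\ell^2\quad\text{whenever }u\in\Omega\text{ and }u_{\ell+1}=\dots=u_M=0.\tag{2}$$
Consider the system $u_{\ell+1}=Q_\ell(u)$ for $1\le\ell<M$.

(a) Its only solution in $\Omega$ with $u_M=0$ is $u=0$.

(b) Its solutions near $0$ form an analytic curve $u(t)$ with $u_1(t)=t$ and $u_\ell(t)=b_\ell t^{2^{\ell-1}}(1+O(t))$, where $b_\ell>0$.

(c) A point $u$ near $0$ that satisfies the system up to errors $\eta$ is within $O(\eta)$ of the point of this curve with $t=u_1$.

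Performing one squaring per input coordinate gives a bound of Sturm's order.

**Lemma 10.** For $d\ge3$, we have $\kappa_{d,1}=2$, and $\kappa_{d,k}\ge2^{d-2}$ for all $k\ge2$.

Both lemmas are proved in Appendix D.

### 4.2 Many Squarings in One Matrix Product

Let $A$ be an $s\times r$ matrix of variables, with indices starting at $0$. Entries with indices out of range are zero. List the entries row by row as $a_1,\dots,a_m$, where $m=sr$, and add one more variable $a_{m+1}$. Let $A^+$ be the $s\times r$ matrix obtained by replacing each $a_\ell$ with $a_{\ell+1}$. Define
$$Q_{ij}=\sum_hA_{ih}A_{i+j-h,\,h},\qquad Q'_{ij}=\sum_hA_{ih}A_{i+j-h,\,j}.$$

In both sums, the term $h=j$ is $A_{ij}^2$. If $h>j$, the first factor comes after $A_{ij}$ in the list. If $h<j$, the second factor comes after it or is zero. Hence each of the systems $A^+=Q$ and $A^+=Q'$ consists of $sr$ equations satisfying (2).

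We encode them through a matrix $H=U^\top\Gamma^{-1}V$, in two ways.

**Narrow networks.** Let $\Gamma=I_r$, $U=A^\top$, and $V_{hl}=A_{l-h,h}$ for $0\le h<r$ and $0\le l\le s+r-2$. Then $H_{i,i+j}=Q_{ij}$, so $A^+=Q$ is equivalent to
$$H_{i,i+j}=A^+_{ij}\quad\text{for all }i,j.\tag{3}$$

**Wide networks.** For $-s<l<r$, put $B_{il}=A_{i,i+l}$ and $B'_{lj}=A_{j-l,j}$. Each of $B$ and $B'$ contains every entry of $A$ exactly once, and $BB'=Q'$. Let
$$\Gamma=\begin{pmatrix}I&B^\top&0\\B&(2r+1)I_s&B\\0&B^\top&I\end{pmatrix},\qquad
U=\begin{pmatrix}B'\\A^+\\0\end{pmatrix},\qquad
V=\begin{pmatrix}0\\A^+\\B'\end{pmatrix}.$$
Eliminating the two outer blocks gives
$$H=(A^+-Q')^\top\big((2r+1)I-2BB^\top\big)^{-1}(A^+-Q').\tag{4}$$
When $\Gamma\succ0$, the middle factor is positive definite. In that case $A^+=Q'$ is equivalent to just $r$ equations,
$$H_{jj}=0\quad\text{for all }j.\tag{5}$$

**A Gram matrix with fixed diagonal.** The rest of the construction is common to both cases. Let $J-1$ be the total number of columns of $U$ and $V$. Call these columns $\gamma_1,\dots,\gamma_{J-1}$, with those of $U$ first. Introduce variables $z_1,\dots,z_J,w$, write $z_{J+1}=a_1$, and order all the variables as
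$$u=(z_1,\dots,z_J,a_1,\dots,a_{m+1},w).$$
Let $\Lambda=\Gamma\oplus I_4$, and let $R$ be its size. Let $G$ have the columns
$$\begin{aligned}
g_i&=(\gamma_i;\ 1-z_{i+1},\ z_i,\ 0,\ 0)&&\text{if $\gamma_i$ comes from $U$},\\
g_i&=(\gamma_i;\ 0,\ 0,\ 1-z_{i+1},\ z_i)&&\text{if $\gamma_i$ comes from $V$},\\
g_J&=(0;\ 0,\ w,\ 1-z_{J+1},\ z_J),\\
g_{J+1}&=(0;\ 1-w,\ a_{m+1},\ 0,\ 0).
\end{aligned}$$
On $\Omega=\{u:\Gamma\succ0\}$, define
$$\Psi(u)=\begin{pmatrix}\Lambda&G\\G^\top&G^\top\Lambda^{-1}G\end{pmatrix},\qquad \psi^*=\Psi(0).$$
This matrix is PSD, has rank $R$ and size $D=R+J+1$, and contains $H$ as an off-diagonal block. Its rank and nullity are as follows.

| | $R$ | $D-R$ |
|---|---|---|
| Narrow | $r+4$ | $2s+r+1$ |
| Wide | $3s+2r+2$ | $2r+2$ |

For each variable, fix an off-diagonal position in the first $R$ rows at which $\Psi$ equals that variable. From any symmetric $D\times D$ matrix $\psi$, we read a value of $u$ at these positions. The *structural equations* on $\psi$ are:

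- **(S1)** The first $R$ rows of $\psi$ equal $(\Lambda\ \ G)$ evaluated at $u$.
- **(S2)** The last $J+1$ diagonal entries equal $1$.
- **(S3)** Equation (3) or (5) holds, with $H$ replaced by the corresponding block of $\psi$.

They hold at $\psi^*$ and fix the whole diagonal. Each remaining equation involves only off-diagonal entries and has one of the forms
$$\psi_{\mu\nu}=\text{const},\qquad \psi_{\mu\nu}\pm\psi_{\mu'\nu'}=\text{const}.\tag{6}$$
Finally, let $w'$ be the entry of $\psi$ that pairs $g_1$ with $g_J$. At $\Psi(u)$ it equals $z_1w$.

**Lemma 11.** Let $E=2^{J+m+1}$. Among PSD matrices $\psi$ of rank at most $R$:

(a) The only solution of the structural equations with $w=0$ is $\psi^*$.

(b) The solutions near $\psi^*$ form a curve $\psi(t)$ through $\psi(0)=\psi^*$. On it, $z_1=t$, $w=bt^E(1+O(t))$ with $b>0$, and $w'=tw$.

(c) If $\psi$ is near $\psi^*$ and satisfies the structural equations up to errors $\eta\le1$, then $|w|\le C(\|\psi-\psi^*\|^E+\eta)$.

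*Proof.* Every solution has $\Gamma\succ0$. This is immediate in the narrow case. In the wide case, each column $v$ of $B'$ occurs in a principal submatrix $\left(\begin{smallmatrix}I&v\\v^\top&1\end{smallmatrix}\right)$, so $\|v\|\le1$. Therefore $\|B\|^2\le\|A\|_F^2\le r$, and $(2r+1)I-2BB^\top\succ0$.

Since $\psi$ has rank at most $R$, its Schur complement with respect to $\Lambda$ vanishes. Thus $\psi=\Psi(u)$, and (S2) becomes
$$z_{i+1}=\tfrac12(z_i^2+z_{i+1}^2+q_i)\quad(1\le i\le J),\qquad w=\tfrac12(a_{m+1}^2+w^2),\tag{7}$$
where $q_i=\gamma_i^\top\Gamma^{-1}\gamma_i$ for $i<J$, and $q_J=w^2$. Each $q_i$ vanishes to second order at $0$ and depends only on the $a_\ell$ and $w$.

So (7), together with $A^+=Q$ or $A^+=Q'$, is a system as in Lemma 9, with $M=J+m+2$. Conversely, each solution $u\in\Omega$ of this system gives a solution $\Psi(u)$ of the structural equations. Parts (a) and (b) follow.

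For (c), the leading $R\times R$ block of $\psi$ is uniformly invertible near $\psi^*$, and its Schur complement again vanishes. Hence $\psi=\Psi(u)+O(\eta)$. Equation (7) then holds up to $O(\eta)$. The equations for $A^+$ hold up to $O(\eta)$ in the narrow case and, by (4), up to $O(\sqrt\eta)$ in the wide case. Lemma 9 gives
$$|a_{m+1}|\le C(|z_1|^{E/2}+\sqrt\eta).$$
The last equation in (7) now gives $|w|\le C(|z_1|^E+\eta)$, and $|z_1|\le\|\psi-\psi^*\|$. ∎

### 4.3 The Training Inputs

A training input measures only a rank-one functional $x^\top\phi x$. Using two orthogonal copies of $\psi$ lets such functionals express (6). Suppose $2R\le k$ and $2(D-R)\le d-k$, and define
$$\iota(\psi)=\psi\oplus\psi\oplus I_{k-2R}\oplus0\in\mathbb R^{d\times d},\qquad\phi^*=\iota(\psi^*).$$
For $\mu\le D$, write $\bar\mu=\mu+D$. Let $S_0$ consist of:

1. every coordinate vector $e_\mu$;
2. every $e_\mu+e_\nu$ with $\mu\ne\nu$, unless both indices lie in the same copy of $\psi$;
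3. every $e_\mu+e_\nu+e_{\bar\mu}-e_{\bar\nu}$ with $\mu<\nu\le D$;
4. for each equation in (6), the vector $e_\mu+e_\nu$ or $e_\mu+e_\nu+e_{\bar\mu'}\pm e_{\bar\nu'}$, respectively.

Put $\eta(\phi)=\max_{x\in S_0}|x^\top(\phi-\phi^*)x|$.

**Lemma 12.** If $\psi$ satisfies the structural equations, then $\eta(\iota(\psi))=0$. Conversely, let $\phi\in W_k$ have $\eta=\eta(\phi)$ small. Then $\phi=\iota(\psi)+O(\eta)$ for a PSD matrix $\psi$ of rank at most $R$ that satisfies the structural equations up to $O(\eta)$.

The proof is in Appendix D.3.

### 4.4 Proofs of Theorems 3 and 4

*Proof of Theorem 4.* Take $r=\lfloor\min(k,d-k)/14\rfloor$ and $s=\lfloor\max(k,d-k)/14\rfloor$. Use the narrow construction if $k\le d-k$, and the wide one otherwise. Since $1\le r\le s$, the table shows that $2R\le k$ and $2(D-R)\le d-k$. Also $E\ge2^{sr}$.

Let $x^\circ$ and $x'$ be the vectors $e_\mu+e_\nu$ for the positions of $w$ and $w'$ in the first copy. Set $S=S_0\cup\{x^\circ,x'\}$ and
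$$F(\phi)=\big(x^\top(\phi-\phi^*)x\big)_{x\in S}.$$
If $\phi\in W_k$ and $F(\phi)=0$, then Lemmas 12 and 11(a) give $\phi=\phi^*$. So the pair is identifiable.

Along the curve $\phi(t)=\iota(\psi(t))$, the vector $F$ vanishes on $S_0$, equals $2w(t)$ at $x^\circ$, and equals $2tw(t)$ at $x'$. Therefore
$$\|\phi(t)-\phi^*\|\ge|t|,\qquad\|\phi(t)-\phi^*\|_p=O(|t|^E).$$
This proves (a). For large $n$, choose $t_n\asymp n^{-1/(2E)}$ with $2w(t_n)=n^{-1/2}$. Then $\sqrt nF(\phi(t_n))\to\mathbf e$, where $\mathbf e\in\mathbb R^S$ is the indicator of $x^\circ$.

For (b), let $n_x$ be the number of samples at $x$, and let $\zeta_x$ be their average noise. Up to an additive constant, the empirical loss is
$$\sum_{x\in S}\frac{n_x}{n}\big(F_x(\phi)-\zeta_x\big)^2 .$$
The vector $\sqrt n\zeta$ converges in law to a nondegenerate Gaussian. So for fixed $\tau>0$, with probability bounded away from zero, we have both $\|\sqrt n\zeta-\mathbf e\|\le\tau$ and $\max_xn_x\le4\min_xn_x$. On this event, comparison with $\phi(t_n)$ shows that every minimizer satisfies
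$$\|F(\hat\phi)-\zeta\|\le2\|F(\phi(t_n))-\zeta\|\le3\tau n^{-1/2}$$
for large $n$. Hence $\|\sqrt nF(\hat\phi)-\mathbf e\|\le4\tau$, and $\hat\phi$ is near $\phi^*$ by Lemma 2(a). Lemmas 12 and 11(c) give
$$(1-4\tau)n^{-1/2}\le F_{x^\circ}(\hat\phi)\le C\big(\|\hat\phi-\phi^*\|^E+4\tau n^{-1/2}\big),$$
where $C$ does not depend on $\tau$. Taking $\tau$ small proves (b).

For (c), we first check that $\phi(t)$ is identifiable for small $t>0$. Suppose $\phi\in W_k$ and $F(\phi)=F(\phi(t))$. By Lemma 2(a), $\phi$ is near $\phi^*$. By Lemmas 12 and 11(b), it equals $\phi(t')$ for some $t'$. The inputs $x^\circ$ and $x'$ give $w(t')=w(t)\ne0$ and $t'w(t')=tw(t)$, so $t'=t$.

Now let $\theta_n$ represent $\phi(t_n)$. If the noise has Fisher information $\mathcal I$, then shifting its density by $h$ leaves a Hellinger affinity of at least $1-\mathcal Ih^2/8$. The laws of the $n$ samples under $\theta^*$ and $\theta_n$ therefore have affinity at least $(1-C/n)^n$. Their total variation distance thus stays bounded away from $1$. An estimate with uniform error below $t_n/2$ would distinguish the two networks, so (c) follows. ∎

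*Proof of Theorem 3.* The upper bounds follow from Proposition 8, because $d\min(k,d-k)\le2k(d-k)$ for $k<d$. Lemma 10 settles $k=1$, and gives $\log_2\kappa_{d,k}\ge d-2\ge d/3$ for $k\ge2$. This suffices when $\min(k,d-k)<14$, since then $k(d-k)_+\le14d$. Otherwise, Theorem 4(a) also gives $\log_2\kappa_{d,k}\ge k(d-k)/784$. ∎

## 5 Function Identification of All Networks

The networks in Theorem 4 are necessarily special. For fixed $p$, consider the map $\phi\mapsto\phi+N$ on the manifold of PSD matrices of rank $\min(k,d)$. At almost every $\theta^*$, its differential has maximal rank. At such a point, the constant rank theorem shows that identifiability makes the differential injective, so the pair has exponent $1$.

One might therefore hope that it suffices to ask $p$ to identify every network of width $k$. This restores the rate, but gives no polynomial bound on the sample complexity.

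**Proposition 13.**

(a) Every width-$k$ network is identifiable under $p$ if and only if no nonzero element of $N$ has at most $k$ positive and at most $k$ negative eigenvalues. In that case every network has exponent $1$.

(b) Let $k\ge2$ and $s=\lfloor d/(2k)\rfloor-1\ge2$. There is a distribution $p$ satisfying (a) that is uniform on a set of vectors in $\{0,\pm1\}^d$ with at most four nonzero entries, and that has the following property. Under standard Gaussian noise, an estimator needs at least $2^{2^s}/9$ samples to achieve uniform error below $1/2$ with probability $2/3$ for every $\theta^*$ with $\|\theta^*\|_F^2\le2k$.

Appendix E contains the proof. In contrast, if a uniform distribution on such vectors satisfies (1), then one can take $\alpha\ge2^{-\mathrm{poly}(d)}$. Indeed, $|S|\,\|\Delta\|_p^2$ is then a positive definite form whose matrix has polynomially bounded integer entries, and hence determinant at least $1$.

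## 6 Conclusion

Function identification of QNNs survives the removal of assumption (1) whenever the training distribution determines the true function. The worst-case exponent is then $2^{\Theta(d+k(d-k)_+)}$, even for very simple inputs. Useful robustness guarantees therefore need a quantitative condition on the data. We have not determined the constants in Theorem 3, or whether the quantity $d/k$ in Proposition 13(b) can be raised to $kd$ when $k$ is a small fraction of $d$.

## A Additional Related Work

**Uniform recovery.** Dong and Ma [12] prove lower bounds for uniform recovery of infinitely wide ReLU networks. Their inputs have full support, and the difficulty comes from narrow spikes in the function. Here every function is a quadratic form, and the difficulty comes from the support.

**Techniques and novelty.** Repeated squaring is the classical source of large Łojasiewicz exponents [7]. Lemma 10 adapts the examples of [2, 4]. Extracting many products from one matrix product along the indices $l=i+j$ is inspired by Strassen's degeneration of matrix multiplication [10]. Lemma 6 is a standard elimination argument in the spirit of [6, 8]. The dimension count in Lemma 7 follows Pataki [9], and the generic-rank observation in Section 5 follows [13].

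To our knowledge, the two constructions in Section 4.2, the upper bound for wide networks, and the resulting Theorems 3 and 4 are new.

## B Proof of Lemma 2

(a) Suppose $v\ne0$ is orthogonal to the support of $p$. Adding a large multiple of $v$ to a column of $\theta^*$ changes $\phi^*$ without changing the data, which contradicts identifiability. Hence $\Sigma=\mathbb E_p[xx^\top]\succ0$. The inequality
$$\operatorname{tr}(\Sigma\phi)\le\operatorname{tr}(\Sigma\phi^*)+\|\phi-\phi^*\|_p$$
gives compactness. Since $W_k$ is closed, every limit point of a sequence in $W_k$ with $\|\phi-\phi^*\|_p\to0$ equals $\phi^*$.

(b) Let $\|\cdot\|_n$ be the empirical version of $\|\cdot\|_p$. It vanishes on $N$ almost surely. By the law of large numbers on the finite-dimensional quotient by $N$, we have $\|\cdot\|_n\ge\frac12\|\cdot\|_p$ with probability tending to one. On that event minimizers exist.

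Comparing the losses of $\hat\phi$ and $\phi^*$ gives $\|\hat\phi-\phi^*\|_n\le2\|\Pi\xi\|/\sqrt n$, where $\Pi$ projects onto the space of vectors $(x_i^\top\Delta x_i)_{i\le n}$. This space has dimension at most $d^2$, so $\mathbb E\|\Pi\xi\|^2=O(1)$. Thus $\|\hat\phi-\phi^*\|_p=O_P(n^{-1/2})$, and Definition 1 finishes the proof. ∎

## C Proofs for Section 3

### C.1 Proof of Lemma 6

Let $v$ be a confined minimum at $\rho$. For $\varepsilon>0$, let $u_\varepsilon$ minimize $g+P/\varepsilon$ on $\overline{\mathcal U}$, with value $v_\varepsilon\le v$. As $\varepsilon\to0$, we have $P(u_\varepsilon,\rho)\to0$. Every limit point of $u_\varepsilon$ is therefore a constrained minimizer, and $v_\varepsilon\to v$.

It follows that $u_\varepsilon\in\mathcal U$ for small $\varepsilon$. So $(\rho,\varepsilon,v_\varepsilon)$ belongs to
$$T=\{(\rho,\varepsilon,v'):\ \varepsilon>0,\ \exists u\ \text{with }\varepsilon\nabla g+\nabla_uP=0\text{ and }\varepsilon v'=\varepsilon g+P\}.$$
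By Sard's theorem applied for each fixed $(\rho,\varepsilon)$, the set $T$ has empty interior.

We now use quantifier elimination [8, Theorem 14.16]. Eliminating one block of $q$ variables from a formula in polynomials of degree at most $\delta$ gives a Boolean combination of sign conditions on finitely many polynomials of degree $\delta^{O(q)}$. So $T$ is described by finitely many nonzero polynomials of degree at most $2^{c_0q}$. At each point of $T$ one of them vanishes, since otherwise that point would be interior.

Divide each polynomial by the largest power of $\varepsilon$ that divides it. Letting $\varepsilon\to0$ along a subsequence shows that $(\rho,v)$ is a zero of one of finitely many nonzero polynomials of degree at most $2^{c_0q}$. Write that polynomial as $v^h(a(\rho)+v\,b(\rho,v))$ with $a\not\equiv0$. If $0<|v|\le1$ and $\rho$ is small, then $|v|\ge c'|a(\rho)|\ge c\rho^{2^{c_0q}}$. The case $|v|>1$ is immediate. ∎

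### C.2 Proof of Lemma 7

We may assume $K\ne\{\phi^*\}$. By identifiability, every other element of $K$ has nullity less than $j$. The compact convex set $K$ has an extreme point $\psi_0\ne\phi^*$. If $\Delta\in N$ vanishes on $\ker\psi_0$, then $\psi_0\pm\varepsilon\Delta\in K$ for small $\varepsilon$, which forces $\Delta=0$. Hence $\dim N\le jd$.

Fix $\rho>0$ for which $K_\rho=\{\psi\in K:\|\psi-\phi^*\|_F=\rho\}$ is nonempty. Let $v>0$ be the minimum of $\sigma$ on $K_\rho$, and let $h<j$ be the largest nullity of a minimizer.

Take variables $u=(\Delta,X,X')\in N\times\mathbb R^{d\times j}\times\mathbb R^{d\times h}$. There are at most $3jd$ of them. With $\psi=\phi^*+\Delta$, put
$$g=\operatorname{tr}(X^\top\psi X),$$
$$P=(\|\Delta\|_F^2-\rho^2)^2+\|X^\top X-I\|_F^2+\|X'^\top X'-I\|_F^2+\|\psi X'\|_F^2 .$$
By Ky Fan's principle, the minimum of $g$ over $X^\top X=I$ is $\sigma(\psi)$.

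The set $\mathcal M=\{P=0,\ \psi\succeq0,\ g=v\}$ is nonempty and compact. By the choice of $h$, each $\psi$ occurring in it has nullity exactly $h$. So the $(d-h)$-th largest eigenvalue $\lambda_{d-h}(\psi)$ exceeds some $\delta>0$ throughout $\mathcal M$. Let $\mathcal U$ be the intersection of $\{\lambda_{d-h}(\psi)>\delta\}$ with an open ball containing $\mathcal M$.

On $\overline{\mathcal U}\cap\{P=0\}$, the matrix $\psi$ has $d-h$ positive eigenvalues and an $h$-dimensional kernel, so it is PSD. Thus $g\ge v$ there, with equality only on $\mathcal M\subset\mathcal U$. So $v$ is a confined minimum. Applying Lemma 6 for each of the finitely many values of $h$ proves the claim. ∎

## D Proofs for Section 4

### D.1 Proof of Lemma 9

If $u_{\ell+1}=\dots=u_M=0$, then equation $\ell$ and (2) give $u_\ell=0$. This proves (a).

The map $u\mapsto(u_1,u_2-Q_1,\dots,u_M-Q_{M-1})$ has identity derivative at $0$. The inverse function theorem gives the analytic curve and part (c).

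It remains to find the orders of vanishing. Put $\omega_\ell=\max_{h>\ell}|u_h(t)|$. By (2) and $\nabla Q_\ell(0)=0$, along the curve we have
$$u_{\ell+1}=\beta_\ell u_\ell^2+O(|t|\omega_\ell).$$
The same estimate at later indices gives $|u_h|=O(|t|\omega_\ell)$ for $h\ge\ell+2$. Hence $\omega_\ell=|u_{\ell+1}|$ for small $t$. So $u_{\ell+1}=\beta_\ell u_\ell^2(1+O(t))$, and (b) follows by induction. ∎

### D.2 Proof of Lemma 10

*One neuron.* Choose $d$ independent points $x$ in the support of $p$. For each of them $|x^\top\Delta x|\le C\|\Delta\|_p$, because this functional vanishes on $N$. When $\|\phi-\phi^*\|_p$ is small, Lemma 2(a) lets us choose the sign of $\theta$ so that $\delta=\theta-\theta^*$ is small. At each chosen point,
$$|f_\theta(x)-f_{\theta^*}(x)|=|\delta^\top x|\,|\delta^\top x+2\theta^{*\top}x|\ge(\delta^\top x)^2 .$$
So the pair has exponent $2$. The example in the introduction shows that this is optimal.

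*At least two neurons.* Call the rows of $\theta$ the vectors $b_0,b_1,v_1,\dots,v_{d-2}\in\mathbb R^k$. Read the indices of $b$ modulo $2$, and set $v_{d-1}=0$. Choose inputs that measure the squared lengths of
$$b_0,\quad b_1,\quad b_0+b_1,\quad b_i+v_i,\quad b_i-v_i+v_{i+1}\qquad(1\le i\le d-2).$$
In the true network, $b_0,b_1$ are orthonormal and every $v_i$ is zero. If another network has the same measurements and $v_{i+1}=0$, then $\|b_i\pm v_i\|=\|b_i\|$, so $v_i=0$. By downward induction, the pair is identifiable.

Now keep $b_0,b_1$ fixed and put
$$v_i=-u_i\sqrt{1-u_i^2/4}\;b_{i+1}-\tfrac12u_i^2\,b_i .$$
Then $\|v_i\|^2=u_i^2$ and $\|b_i+v_i\|=1$. For $i<d-2$, the condition $\|b_i-v_i+v_{i+1}\|=1$ reads
$$u_{i+1}\sqrt{1-u_{i+1}^2/4}=u_i^2-\langle v_i,v_{i+1}\rangle+\tfrac12u_{i+1}^2 .$$
This rearranges to a system as in Lemma 9. Along its solution curve, the only nonzero training error is $2u_{d-2}^2\asymp t^{2^{d-2}}$. The entry $\langle b_0,v_1\rangle$ of $\phi-\phi^*$ has order $t$. ∎

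### D.3 Proof of Lemma 12

Expand $x^\top(\phi-\phi^*)x$ for each type of input. Type 1 measures the diagonal. Given this, type 2 measures all remaining entries outside the two copies. Type 3 then measures the difference between the copies, and type 4 then measures the errors in (6). This proves the first claim.

The same expansion shows that $\phi=\iota(\tilde\psi)+O(\eta)$, where $\tilde\psi\succeq0$ is the first block of $\phi$. It also shows that $\tilde\psi$ satisfies the structural equations up to $O(\eta)$.

The matrix $\iota(\tilde\psi)$ has at least $2(R+1)+(k-2R)=k+2$ eigenvalues of size at least $\min(1,\lambda_{R+1}(\tilde\psi))$. Since $\phi$ has rank at most $k$, Weyl's inequality gives $\lambda_{R+1}(\tilde\psi)=O(\eta)$. Take $\psi$ to be the truncation of $\tilde\psi$ to its $R$ largest eigenvalues. ∎

## E Proof of Proposition 13

(a) The set $W_k-W_k$ consists exactly of the symmetric matrices with at most $k$ eigenvalues of each sign. This gives the equivalence. The set is a closed cone. If it meets $N$ only at $0$, compactness gives $\|\Delta\|\le C\|\Delta\|_p$ on it.

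(b) Split $2k(s+1)$ of the coordinates into groups $I_1,I_1',\dots,I_k,I_k'$, each indexed by $0,\dots,s$. Inputs of the forms $e_\mu$ and $e_\mu+e_\nu$ force every $\Delta\in N$ to vanish outside the blocks $I_h\times I_h'$ and their transposes.

An input $e_\mu+e_\nu+e_{\mu'}-e_{\nu'}$ then equates any chosen entry of one block with any chosen entry of another. Since $k\ge2$, such inputs can force all the blocks to equal one symmetric matrix $Y$ with
$$Y_{ii}=Y_{0,i+1}\qquad(1\le i<s).$$
An input with one coordinate in $I_1$ and three in $I_1'$ imposes $Y_{00}=Y_{01}+Y_{02}$. A final input imposes $Y_{ss}=0$.

Such a $\Delta$ has $k\operatorname{rank}(Y)$ eigenvalues of each sign. If this number is at most $k$, then $Y=\pm vv^\top$. The equations give $v_s=0$, then $v_{s-1}=\dots=v_1=0$, and then $v_0=0$. So (a) holds.

Now let $\gamma=(\sqrt5-1)/2$, so that $\gamma+\gamma^2=1$. Take $Y=vv^\top$ with $v_0=1$ and $v_i=\gamma^{2^{i-1}}$ for $i\ge1$. Then $1\le\|v\|^2\le2$. The corresponding $\Delta$ vanishes on every input except the last, where $x^\top\Delta x=2\gamma^{2^s}$.

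The positive and negative parts of $\Delta$ are networks of width $k$ and trace at most $2k$, at uniform distance at least $1$. Since $\gamma^2<1/2$, the KL divergence between their $n$-sample laws is at most $2n\,2^{-2^s}$. An estimator as in the statement forces their total variation distance to be at least $1/3$. Pinsker's inequality then gives $n\ge2^{2^s}/9$. ∎
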